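# Permuted Sparse Recovery When No Row Stays in Place

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $Y=\Pi XB+W$, where $X\in\mathbb R^{n\times p}$ is Gaussian, the columns of $B$ are $k$-sparse, and the permutation $\Pi$ is arbitrary. The one-step estimator of Zhang and Li (2023) learns from the rows that $\Pi$ leaves in place. We ask how much computation can replace those rows. The answer is governed by
$$s_*=\frac{\log(k\log p)}{\log(1+\mathsf{SNR})}.$$
Guessing $O(1+s_*)$ columns of $B$ is enough to recover every permutation exactly. For fixed $k$, constant SNR and $n=p^{\Theta(1)}$, the running time is $p^{(1+o(1))ks_*}=p^{O(\log\log p)}$. It becomes polynomial once $\mathsf{SNR}\ge(\log p)^{c}$ for any $c>0$. Conversely, for the associated testing problem, $ks_*$ is the sharp threshold for the treewidth of polynomials, even at degree $\exp(\sqrt{\log p})$. Polynomials of degree $O(\log p)$ fail whenever $\mathsf{SNR}=(\log p)^{o(1)}$.

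## 1. Introduction

Record linkage and de-anonymization both require matching two files that share no identifier. Zhang and Li (2023) study a high-dimensional version of this task,
$$Y=\Pi XB+W, \tag{1}$$
in which each of the $m$ columns of $B$ is $k$-sparse. They keep the entry of largest magnitude in each column of $X^\top Y$, and use the result to solve one *linear assignment problem* (LAP). This recovers $\Pi$ at constant *signal-to-noise ratio* (SNR) with $n\ll p$.

Their method rests on the identity $\mathbb E X^\top Y=(n-h)B$, where $h$ counts the displaced rows, and their theorem assumes $h\le c_0n$. A deliberately shuffled file has $h\approx n$. The model offers another starting point, however: each column of $B$ is sparse, so a few columns can be guessed. This suggests the following question.

> If no row stays in place, how many columns must be guessed before the one-step estimator works, and can one do better than guessing?

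Matching rows directly from guessed columns would take order $\log n$ of them at constant SNR, at a cost of $p^{\Theta(k\log n)}$. Guessing $k\log p$ correctly matched rows costs the same. We show that $\log n$ can be replaced by $\log(k\log p)$.

**Related Works.** For $m=1$, exact recovery needs an SNR polynomial in $n$ (Pananjady et al., 2018), also for sparse signals (Zhang and Li, 2021). Multiple measurements remove this requirement (Zhang et al., 2022). The efficient estimators of Slawski et al. (2020) and Zhang and Li (2020; 2023) rely on unmoved rows.

For arbitrary permutations, efficient methods are known in other regimes. Hsu et al. (2017) treat noiseless data with $n\ge p$. Fan et al. (2019) treat the case where $B$ is itself a permutation matrix, at polylogarithmic SNR. Li (2025) reports forthcoming work for $m\asymp p$. He also proves that, for a dense Haar-distributed $B$, polynomials of degree $o((p/m)^{1/4})$ cannot detect the dependence. We know of no earlier guarantee approaching ours for arbitrary permutations when $m\le p^{1-\delta}$.

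The closest results concern detection. Bai and Hsing (2005) and Jiao et al. (2025) show that $\chi^2$-information and maximal correlation govern detection when the joint law of a matched pair is known. For one unknown sparse column, Gong et al. (2026) scan over sparse directions and locate the detection threshold at $\mathsf{SNR}\asymp k\log(p/k)$. Our condition $(1+\mathsf{SNR})^s\gg k\log p$ is a counterpart of theirs for $s$ columns.

Our **contributions** are the following.

- We give an estimator that recovers every permutation, for every fixed $B$ with sparse columns and large stable rank, after guessing $O(1+s_*)$ columns (Theorem 2).
- We prove matching lower bounds for three families of statistics (Theorem 1). These bounds are unconditional for those families. They are evidence for, and not a proof of, a lower bound on running time.
- We show that $s_*$ is also the sharp information-theoretic threshold on $m$ for detection at constant SNR and large $n$ (Corollary 1).

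Several ingredients are borrowed. Enumerating a small seed and extending it is familiar from graph matching (Mossel and Xu, 2019; Ding and Li, 2022). We also use length-squared column sampling (Frieze et al., 2004) and cross-fitting (Chernozhukov et al., 2018). The latter takes the place of the leave-one-out analysis of Zhang and Li (2023). Lemma 1 adapts the second-moment computation of Bai and Hsing (2005).

**Notations.** Rows are written as column vectors $X_i,Y_i,W_i$. The columns of $X,Y,B$ are $x_j,y_\ell,\beta_\ell$. We put
$$\mathsf{srank}(B)=\|B\|_F^2/\|B\|_{\rm op}^2,\qquad \mathsf{SNR}=\|B\|_F^2/(m\sigma^2).$$
The operator $\mathsf{thres}$ keeps one entry of largest magnitude in each column and zeroes the others. The quantity $\|M\|_{\sf th}=\|\mathsf{thres}(M)\|_F$ is a norm. Limits are taken as $p\to\infty$, $a\gg b$ means $a/b\to\infty$, and "w.h.p." means with probability $1-o(1)$. Implicit constants may depend on parameters declared fixed.

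**Organizations.** Section 2 fixes the setting. Section 3 states the lower bounds, Section 4 presents the estimator, and Section 5 concludes. The proofs are in the appendices.

## 2. Problem Formulation

In (1), $X\in\mathbb R^{n\times p}$ and $W\in\mathbb R^{n\times m}$ are independent, with i.i.d. $\mathsf N(0,1)$ and $\mathsf N(0,\sigma^2)$ entries. Each column of $B\in\mathbb R^{p\times m}$ has at most $k$ nonzero entries. We write $\Pi_{i,\pi(i)}=1$, so that $Y_i=B^\top X_{\pi(i)}+W_i$.

Throughout, $n,m\le p^{O(1)}$ and $\mathsf{SNR}\ge\gamma\ge\gamma_0$, where $\gamma_0>0$ is any fixed constant. We set
$$L=k\log p,\qquad s_*=\frac{\log L}{\log(1+\gamma)}.$$

The lower bounds concern a testing problem. Let $\rho^2=\gamma/(1+\gamma)$.

- Under $\mathbb P$, model (1) holds with $\Pi$ uniform, $\sigma^2=1-\rho^2$ and $\beta_\ell=\rho k^{-1/2}\mathbf 1_{S_\ell}$. Here $S_1,\dots,S_m$ are uniformly random disjoint $k$-subsets of $[p]$. Thus $\mathsf{SNR}=\gamma$ and $\mathsf{srank}(B)=m$.
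- Under $\mathbb Q$, the matrices $X$ and $Y$ are independent and standard Gaussian.

Recovery is at least as hard as testing when $n\gg L$ and $m\gg k\log^2n$. By Lemma 5 below, $\|X^\top\widehat\Pi^\top Y\|_{\sf th}$ is w.h.p. $(\rho+o(1))n\sqrt{m/k}$ under $\mathbb P$ if $\widehat\Pi=\Pi$. Under $\mathbb Q$ it is $o(n\sqrt{m/k})$ for all permutations simultaneously.

## 3. Lower Bounds

### 3.1. The minimum degree and treewidth

A multi-index $\alpha\in\mathbb N^{n\times p}$ defines a monomial $X^\alpha$. It also defines a bipartite graph, in which row $i$ is joined to column $j$ when $\alpha_{ij}>0$. For a family $\mathcal A$ of multi-indices, let
$$\mathsf{Adv}(\mathcal A)=\sup_f\frac{|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|}{\sqrt{\operatorname{Var}_{\mathbb Q}f}}.$$
The supremum is over nonconstant finite sums $f=\sum_{\alpha\in\mathcal A}X^\alpha g_\alpha(Y)$ with arbitrary square-integrable $g_\alpha$.

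**Theorem 1.** *Fix $\varepsilon,\delta\in(0,1)$. Suppose that $mk^2\le p^{1-\delta}$ and $\gamma\le L$, and put $w=(1-\varepsilon)ks_*$. Then $\mathsf{Adv}(\mathcal A)\to0$ for each of the following families:*

*(a) the monomials, of any degree, that involve at most $w$ columns of $X$;*

*(b) the monomials of degree at most $D$, where $D=o\big(w\log p/\log(2+w)\big)$;*

*(c) for fixed $k$, the monomials of degree at most $\exp(\sqrt{\log p})$ whose graph has treewidth at most $w-1$.*

*Conversely, suppose that $s=\lceil(1+\varepsilon)s_*\rceil\le m$ and $n\gg L$. Then $\mathsf{Adv}(\mathcal A)\to\infty$ for the monomials of degree at most $L^3$ that involve at most $ks$ columns. These have treewidth at most $ks$.*

Family (a) is a column version of low coordinate degree (Kunisky, 2025). Family (b) is the usual low-degree class (Hopkins, 2018). For fixed $k$ and $\gamma=(\log p)^{o(1)}$ we have $w\to\infty$, so (b) rules out every degree $O(\log p)$.

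Degree is too coarse to predict the exponent of a $p^{\log\log p}$ running time, which is the reason for (c). A sum over all placements of a graph of treewidth $w-1$ can be evaluated by dynamic programming in about $\max(n,p)^w$ steps, even if the graph is large. Kunisky and Mao (2026) give a recent algorithmic use of bounded-treewidth polynomials.

**Remark 1.** Low-degree predictions are not always correct (Buhai et al., 2025), and we claim no lower bound against all algorithms.

### 3.2. The minimum measurement number $m$

**Corollary 1.** *Fix $\gamma$ and $\varepsilon\in(0,1)$. Let $k=p^{o(1)}$, $mk\le p$ and $\log n\gg\log L$. The total variation distance between $\mathbb P$ and $\mathbb Q$ tends to $0$ if $m\le(1-\varepsilon)s_*$, and to $1$ if $m\ge(1+\varepsilon)s_*$.*

## 4. Estimator Design

**Design intuition.** We replace $X^\top Y$ by $X^\top A^\top Y$ for a weight matrix $A$. This product behaves as if it came from $\langle A,\Pi\rangle^2/\|A\|_F^2$ correctly matched samples. The choice of Zhang and Li (2023) is the identity matrix, which gives $(n-h)^2/n$.

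Suppose instead that $s$ columns $B_S$ are known, and let $A$ hold the likelihood ratios of all row pairs. For large $n$, the effective sample size becomes
$$\det(\mathrm I+B_S^\top B_S/\sigma^2)\approx(1+\gamma)^s.$$
To match the rows directly, this determinant would have to be polynomial in $n$. To start the one-step estimator, it only has to exceed $k\log p$.

For $V\in\mathbb R^{p\times s}$, let $P_V$ be the law of $(x,z)$, where $z=V^\top x+e$ and $x,e$ are independent standard Gaussian vectors. Let $Q_V$ be the product of its marginals. The likelihood ratio $dP_V/dQ_V$ is
$$\Lambda_V(x,z)=\det(\mathrm I+V^\top V)^{1/2}\exp\Big(\tfrac12z^\top(\mathrm I+V^\top V)^{-1}z-\tfrac12\|z-V^\top x\|^2\Big).$$

---

**Algorithm 1.** One-step estimator with guessed columns.

**Input:** $X,Y,k,\gamma$ and an integer $s$.

Put $\eta=L^{-2}$. Split $[n]$ into 20 blocks whose sizes differ by at most one. A *training set* is a union $I$ of 16 blocks. Run Steps 1–3 for each training set.

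1. *Guess.* Let $\hat\Sigma_\ell=|I|^{-1}\sum_{i\in I}Y_{i\ell}^2$. Draw a pool of $\lceil\log^2n\rceil$ independent indices in $[m]$, with probabilities proportional to $\hat\Sigma_\ell$. Draw independent $g_i\sim\mathsf N(0,\mathrm I_s)$. A *candidate* specifies, for each $b\in[s]$:
   - an index $\ell_b$ from the pool;
   - a $k$-set $J_b\subset[p]$, and a vector $v_b$ supported in $J_b$ with entries in $\eta k^{-1/2}\mathbb Z\cap[-\sqrt\gamma,\sqrt\gamma]$;
   - a scale $c_b\in(1+\eta)^{\mathbb Z}$ with $\gamma/2\le c_b^2\hat\Sigma_{\ell_b}\le2(1+\gamma)$;
   - a number $d_b\in\eta\mathbb Z\cap[0,1]$.

   Put $V=(v_1,\dots,v_s)$, $J=\bigcup_bJ_b$ and $z_{ib}=c_bY_{i\ell_b}+d_bg_{ib}$.

2. *One step.* For each candidate, set
$$A_{ii'}=\min\big\{n,\ \max\{\Lambda_V(X_{i'},z_i),\Lambda_V(X_{i'},-z_i)\}\big\}\quad(i,i'\in I),$$
and set the other entries of $A\in\mathbb R^{n\times n}$ to zero. Zero the rows of $X^\top A^\top Y$ indexed by $J$, apply $\mathsf{thres}$, and rescale to unit Frobenius norm. Call the result $T$. Discard the candidate if the matrix is zero.

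3. *Select.* Let $\widehat B_I$ be the $T$ with the largest LAP value $\max_{\Pi'}\langle\Pi',YT^\top X^\top\rangle$. Here $\Pi'$ ranges over the permutation matrices of $I$, padded with zeros.

**Output:** a permutation matrix $\widehat\Pi$ of $[n]$ maximizing $\langle\widehat\Pi,M\rangle$, where
$$M_{ii'}=\min_{I:\ i,i'\notin I}X_{i'}^\top\widehat B_IY_i .$$

---

### 4.1. Main results

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Suppose that (i) $n\gg k\log p$, (ii) $\mathsf{srank}(B)\gg k\log^2n$, and (iii) $\mathsf{SNR}\ge\gamma$ with $\gamma_0\le\gamma\le L^3$. Take either*
$$s=\lceil(2+\varepsilon)s_*\rceil,\qquad\text{or}\qquad s=\lceil(1+\varepsilon)s_*\rceil\ \text{ provided that }\log n\ge3s(1+\gamma).$$
*Then Algorithm 1 returns $\widehat\Pi=\Pi$ w.h.p., uniformly over all permutations $\Pi$ and all such $B$. It uses $(pL^{O(1)})^{ks}\,p^{O(1)}$ arithmetic operations.*

The restriction $\gamma\le L^3$ is harmless, since $\gamma$ is only a lower bound on the SNR. Substituting into the running time gives the following.

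**Corollary 2.** *Assume (i) and (ii).*

*(a) If $\gamma$ is fixed, $k=p^{o(1)}$ and $\log n\gg\log L$, then every permutation can be recovered in time $p^{(1+\varepsilon)ks_*}$, for any fixed $\varepsilon>0$.*

*(b) If $k$ is fixed and $\mathsf{SNR}\ge(\log p)^c$ for a fixed $c>0$, then every permutation can be recovered in polynomial time.*

**Discussion.** The exponent in (a) equals the threshold in Theorem 1(a) and (c), including its constant. The SNR condition in (b) is the complement of the range $\gamma=(\log p)^{o(1)}$ in which degree $O(\log p)$ fails. Table 1 compares the hypotheses with those of Zhang and Li (2023). Once $\Pi$ is known, estimating $B$ is ordinary sparse regression.

*Table 1. Sufficient conditions for exact recovery.*

| | Zhang and Li (2023) | Theorem 2 |
|---|---|---|
| Displaced rows | $h\le c_0n$ | unrestricted |
| Sample number | $\gg k\log n\log^2(mnp)$ | $\gg k\log p$ |
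| Stable rank | $\gg k^2\log^{2+\varepsilon}n$ | $\gg k\log^2n$ |
| SNR | at least some constant | at least any constant |
| Time, for $k=p^{o(1)}$ | polynomial | $p^{O(k(1+s_*))}$ |

### 4.2. Proof outline

**Stage I.** Large stable rank puts $s$ strong, nearly orthogonal columns in the pool. The candidate that approximates them has effective sample size $\gg L$, so its matrix $T$ correlates with $B$. The weights depend on the data they multiply, but they are unchanged when any sample changes sign. This symmetry removes the cross terms.

**Stage II.** The LAP value of $T$ estimates its correlation with $B$, uniformly in $T$. Hence Step 3 finds a good matrix without knowing which guess was correct.

**Stage III.** The data of a pair $(i,i')$ enter at most four rows of $(X,Y)$. For a true pair, every term in the minimum defining $M_{ii'}$ uses an independent $\widehat B_I$. For a false pair, at least one term does. The minimum therefore separates the two kinds of pairs.

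## 5. Conclusion

Unmoved rows can be replaced by about $\log(k\log p)/\log(1+\mathsf{SNR})$ guessed columns, and the same quantity is a barrier for three families of statistics. The results are asymptotic, and the enumeration is not meant to be practical. Two cases remain open. Our bounds on the exponent can differ by a factor of two when $n$ is only polynomial in $k\log p$. The lower bounds also do not cover $m=p^{1-o(1)}$.

## References

Z. Bai and T. Hsing. The broken sample problem. *Probab. Theory Related Fields*, 131, 2005.

H. Bodlaender. A partial $k$-arboretum of graphs with bounded treewidth. *Theoret. Comput. Sci.*, 209, 1998.

R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. Kothari. The quasi-polynomial low-degree conjecture is false. *FOCS*, 2025.

V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econom. J.*, 21, 2018.

J. Ding and Z. Li. A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation. arXiv:2212.13677, 2022.

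Z. Fan, C. Mao, Y. Wu, and J. Xu. Spectral graph matching and regularized quadratic relaxations I: The Gaussian model. arXiv:1907.08880, 2019.

A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM*, 51, 2004.

S. Gong, Y. Wu, and J. Xu. The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186, 2026.

S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

D. Hsu, K. Shi, and X. Sun. Linear regression without correspondence. *NIPS*, 2017.

S. Jiao, Y. Wu, and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

D. Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. *Ann. Statist.*, 53, 2025.

D. Kunisky and S. Mao. Improved polynomial-time algorithms for detecting and recovering planted $\Theta(\sqrt n)$-cliques. arXiv:2609.24780, 2026.

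Z. Li. A computational transition for detecting multivariate shuffled linear regression by low-degree polynomials. arXiv:2504.03097, 2025.

E. Mossel and J. Xu. Seeded graph matching via large neighborhood statistics. *SODA*, 2019.

A. Pananjady, M. Wainwright, and T. Courtade. Linear regression with shuffled data: Statistical and computational limits of permutation recovery. *IEEE Trans. Inf. Theory*, 64, 2018.

M. Slawski, E. Ben-David, and P. Li. Two-stage approach to multivariate linear regression with sparsely mismatched data. *J. Mach. Learn. Res.*, 21, 2020.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. Zhang and P. Li. Optimal estimator for unlabeled linear regression. *ICML*, 2020.

H. Zhang and P. Li. Sparse recovery with shuffled labels: Statistical limits and practical estimators. *ISIT*, 2021.

H. Zhang and P. Li. One-step estimator for permuted sparse recovery. *ICML*, 2023.

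H. Zhang, M. Slawski, and P. Li. The benefits of diversity: Permutation recovery in unlabeled sensing from multiple measurement vectors. *IEEE Trans. Inf. Theory*, 68, 2022.

## A. Proof of Theorem 1

### A.1. Notations

Let $\mathsf H_a$ denote the orthonormal Hermite polynomials. Norms of functions are taken in $L^2$ of the standard Gaussian measure. Put
$$\phi_\alpha^B(Y)=\mathbb E_{\mathbb P}[\mathsf H_\alpha(X)\mid Y,B],\qquad \phi_\alpha=\mathbb E_B\,\phi_\alpha^B .$$
Under $\mathbb P$, the matrix $Y$ is standard Gaussian and independent of $(\Pi,B)$. Hence $\phi_\alpha=\mathbb E_{\mathbb P}[\mathsf H_\alpha(X)\mid Y]$.

Each family in the theorem is closed under decreasing entries of $\alpha$. We may therefore replace $X^\alpha$ by $\mathsf H_\alpha(X)$ in the definition of $\mathsf{Adv}$. Cauchy–Schwarz and its equality case give
$$\mathsf{Adv}(\mathcal A)^2=\sum_{\alpha\in\mathcal A\setminus\{0\}}\|\phi_\alpha\|^2. \tag{2}$$

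Fix $B$, let $(x,y)$ be a matched pair of rows, and put $\psi_a(y)=\mathbb E[\mathsf H_a(x)\mid y]$ for $a\in\mathbb N^p$. Writing $\alpha_i$ for the rows of $\alpha$, we have
$$\phi^B_\alpha(Y)=\frac1{n!}\sum_\pi\prod_i\psi_{\alpha_{\pi(i)}}(Y_i). \tag{3}$$
Since $x\mid y\sim\mathsf N(By,\mathrm I-BB^\top)$,
$$\mathbb E\big[e^{\langle u,x\rangle-\|u\|^2/2}\mid y\big]=e^{\langle B^\top u,y\rangle-\|B^\top u\|^2/2}.$$
Comparing coefficients shows that $\psi_a=0$ unless $a$ is supported in $\bigcup_\ell S_\ell$. In that case,
$$\psi_a=(\rho/\sqrt k)^{|a|}\sqrt{b!/a!}\;\mathsf H_b,\qquad b_\ell=\sum_{j\in S_\ell}a_j . \tag{4}$$

A *dictionary* is a set $\mathcal D\subset\mathbb N^p\setminus\{0\}$. Its *mass* is $\mathsf m(\mathcal D)=\sum_{a\in\mathcal D}\|\psi_a\|^2$. By the multinomial theorem, the dictionary of all nonzero $a$ supported in $U\subset[p]$ has mass
$$\prod_\ell\Big(1-\frac{\rho^2|U\cap S_\ell|}k\Big)^{-1}-1\ \le\ (1+\gamma)^{|U|/k}-1. \tag{5}$$
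The inequality follows from the convexity bound
$$-\log(1-u)\le\kappa u\quad(0\le u\le\rho^2),\qquad\kappa=\rho^{-2}\log(1+\gamma)\lesssim\log L. \tag{6}$$

**Lemma 1.** *Fix $B$ and a dictionary $\mathcal D$. For $v\le n$, let $Z_v$ be the sum of $\|\phi^B_\alpha\|^2$ over the $\alpha$ with exactly $v$ nonzero rows, all in $\mathcal D$. Then*
$$Z_v\ge\mathsf m(\mathcal D)^v/v!\qquad\text{and}\qquad\sum_{v\le n}Z_v\le e^{\kappa\,\mathsf m(\mathcal D)}.$$

*Proof.* By monotone convergence we may assume that $\mathcal D$ is finite. The Gram matrix of $(\psi_a)_{a\in\{0\}\cup\mathcal D}$ is $G=1\oplus G_+$. By (4), $G_+$ is block diagonal with blocks indexed by $b\neq0$, and block $b$ has trace at most $\rho^{2|b|}$. Thus the eigenvalues $\mu_1,\mu_2,\dots$ of $G_+$ lie in $[0,\rho^2]$ and sum to $\mathsf m(\mathcal D)$.

By (3), $\|\phi_\alpha^B\|^2=\frac1{n!}\sum_\pi\prod_iG_{\alpha_i,\alpha_{\pi(i)}}$. Summing over $\alpha$ gives the trace of $G^{\otimes n}$ on symmetric tensors. The part of this trace that is homogeneous of degree $v$ in $G_+$ is
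$$Z_v=\sum_{|\nu|=v}\prod_u\mu_u^{\nu_u}.$$
The multinomial theorem gives the lower bound. The upper bound follows from $\sum_vZ_v\le\prod_u(1-\mu_u)^{-1}$ and (6). □

### A.2. Proof of Theorem 1

**Stage I: averaging over the supports.** Fix $J\subset[p]$ with $|J|=t\ge1$. Let $\mathcal A_J$ consist of the $\alpha\in\mathcal A$ whose set of nonzero columns is $J$, and put
$$\Phi_t=\max_{|J|=t}\ \max_B\sum_{\alpha\in\mathcal A_J}\|\phi^B_\alpha\|^2 .$$
For $R\subset[m]$, let $\mathcal E_R$ be the event that $J\subset\bigcup_\ell S_\ell$ and $\{\ell:S_\ell\cap J\ne\emptyset\}=R$. These events are disjoint, and $\mathcal E_R$ is empty unless $|R|\le t$. Therefore
$$\mathbb P(\mathcal E_R)\le(tk/p)^t,\qquad\sum_R\mathbb P(\mathcal E_R)\le(mk/p)^t .$$

Let $\alpha\in\mathcal A_J$. Outside $\bigcup_R\mathcal E_R$ we have $\phi^B_\alpha=0$. On $\mathcal E_R$, (3) and (4) express $\phi_\alpha^B$ through Hermite polynomials that involve exactly the columns $R$ of $Y$. Different sets $R$ thus contribute orthogonally, and
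$$\|\phi_\alpha\|^2=\sum_R\big\|\mathbb E_B[\mathbf 1_{\mathcal E_R}\phi^B_\alpha]\big\|^2\le\sum_R\mathbb P(\mathcal E_R)\,\mathbb E_B\big[\mathbf 1_{\mathcal E_R}\|\phi_\alpha^B\|^2\big].$$
Sum over $\alpha\in\mathcal A_J$ and over the at most $(ep/t)^t$ sets $J$. By (2),
$$\mathsf{Adv}(\mathcal A)^2\le\sum_{t\ge1}(emk^2/p)^t\,\Phi_t\le\sum_{t\ge1}(ep^{-\delta})^t\,\Phi_t .$$
It suffices to prove that $\log\Phi_t\le o(t\log p)$, uniformly in $t$.

**Stage II: the three families.**

*(a)* Let $t\le w$. Apply Lemma 1 and (5) with $U=J$, and then use convexity in $t$:
$$\log\Phi_t\le\kappa\big((1+\gamma)^{t/k}-1\big)\le\frac tw\,\kappa L^{1-\varepsilon}.$$
Since $\gamma\le L$, we have $w\gtrsim k$. The right side is therefore $O(t\log p\cdot L^{-\varepsilon}\log L)=o(t\log p)$.

*(b)* The preceding bound covers $t\le w$, so let $t>w$. By (3), $\phi^B_\alpha$ is constant on each orbit $O$ of multi-indices under row permutations. Hence
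$$\sum_{\alpha\in O}\|\phi_\alpha^B\|^2=\Big\|\mathbb E\Big[|O|^{-1/2}\sum_{\alpha\in O}\mathsf H_\alpha(X)\ \Big|\ Y,B\Big]\Big\|^2\le1 .$$
An orbit is specified by listing the columns of each nonzero row with multiplicity, and flagging the last item of each row. There are thus at most $(2t+1)^D$ orbits in $\mathcal A_J$. Since $\log(2t+1)/t$ is decreasing,
$$\log\Phi_t\le tD\log(2w+1)/w=o(t\log p).$$

*(c)* Put $\Delta=\exp(\sqrt{\log p})$. Here $w\lesssim\log\log p$ and $t\le\Delta$. We may assume $w\ge2$, since otherwise only $\alpha=0$ is allowed.

Given $\alpha\in\mathcal A_J$, take the supergraph and vertex ordering of Fact 4. For $j\in J$, let $U_j$ consist of $j$ and its later neighbors in $J$ in the supergraph. Then $|U_j|\le w$. Call a row $i$ *exceptional* if $\alpha_{ij}>0$ for some column $j$ that precedes $i$.

The columns used by a nonzero, nonexceptional row all come after it, so they form a clique in the supergraph. They therefore lie in $U_j$, where $j$ is the earliest of them.

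Each column has fewer than $w$ later neighbors. Hence there are at most $tw$ exceptional rows, with at most $tw$ nonzero entries in earlier columns in total. Each of them also has at most $w$ nonzero entries in later columns. Together they have at most $2tw^2$ nonzero entries.

Let $\mathcal D$ consist of the exceptional rows of $\alpha$ and all nonzero $a$ supported in some $U_j$. It contains every nonzero row of $\alpha$. By (5) and $\|\psi_a\|\le1$, its mass is at most $tw+tL^{1-\varepsilon}$.

We can specify $\mathcal D$ by listing the sets $U_j$, and then the exceptional entries as triples (column, value, end-of-row flag). The number of dictionaries that arise is thus at most
$$(t+1)^{tw}(2t\Delta+1)^{2tw^2}=\Delta^{O(tw^2)}.$$
Applying Lemma 1 to each, and recalling that $k$ is fixed, we obtain
$$\log\Phi_t\le t\big(O(w^2\sqrt{\log p})+\kappa w+\kappa L^{1-\varepsilon}\big)=o(t\log p).$$

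**Stage III: the converse.** Fix values of $S_1,\dots,S_s$, and let $U$ be their union. These values occur with probability at least $p^{-ks}$. They determine $\phi^B_\alpha$ for every $\alpha$ supported on the columns $U$. All Hermite coefficients in (3) and (4) are nonnegative, so $\|\phi_\alpha\|\ge p^{-ks}\|\phi_\alpha^B\|$ for such $\alpha$ and $B$.

Let $\mathcal D$ consist of the nonzero $a$ supported in $U$ with $|a|\le2s\gamma$. Markov's inequality for a sum of $s$ geometric variables of mean $\gamma$ gives
$$1+\mathsf m(\mathcal D)=\sum_{b\in\mathbb N^s,\ |b|\le2s\gamma}\rho^{2|b|}\ \ge\ \tfrac12(1+\gamma)^s\ \ge\ \tfrac12L^{1+\varepsilon}.$$
Take $v=\lceil CL\rceil\le n$ for a large constant $C$. By Lemma 1, for large $p$,
$$\mathsf{Adv}(\mathcal A)^2\ge p^{-2ks}\big(\mathsf m(\mathcal D)/v\big)^v\ge\exp\big(-2sL+\tfrac12C\varepsilon L\log L\big).$$
This diverges because $s\lesssim\log L$. The monomials used have degree at most $2s\gamma v\le L^3$. Finally, a bipartite graph with $ks$ vertices on one side has treewidth at most $ks$. □

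## B. Proofs of Theorem 2 and Corollary 1

### B.1. Notations

Let $\Sigma=B^\top B+\sigma^2\mathrm I$ and $r=\mathsf{srank}(B)$. Since $r\le m$ and $\mathsf{SNR}\ge\gamma_0$,
$$\|\Sigma\|_{\rm op}\le\operatorname{tr}\Sigma/r,\qquad\operatorname{tr}\Sigma\lesssim\|B\|_F^2. \tag{7}$$
We also have $s\lesssim\log L\le\log n\lesssim\log p$.

For a training set $I$, let $n_I=\#\{i\in I:\pi(i)\in I\}$. At most $n/5+4$ indices lie outside $I$, so $n_I\ge n/2$ for large $n$.

Call a candidate *good* if it has the following properties.

- (G1) The $\ell_b$ are distinct, and $J_b$ contains the support of $\beta_{\ell_b}$.
- (G2) The eigenvalues of $V^\top V$ lie in $[(1-\varepsilon/5)\gamma,\ \gamma]$.
- (G3) For all $b$, $\|v_b-c_b\beta_{\ell_b}\|\le\eta$ and $|c_b^2\sigma^2+d_b^2-1|\le2\eta$.

All stochastic bounds below are uniform over $\Pi$, $B$ and good candidates.

### B.2. Proof of Theorem 2

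For each $b$, a candidate has at most $p^kL^{O(k)}$ choices. Each candidate is processed in polynomial time, which gives the running time. There are $O(1)$ training sets, so in the first two stages we may fix one.

**Stage I.** By Lemmas 2–4, w.h.p. some candidate produces a matrix $T^\circ$ with
$$\langle T^\circ,B\rangle\ge(1-o(1))\|B\|_F/\sqrt k .$$

**Stage II.** Every $T$ from Step 2 has unit norm and at most one nonzero entry per column. Hence $|\langle T,E\rangle|\le\|E\|_{\sf th}$ for every matrix $E$. By Lemma 5 and (7), w.h.p., simultaneously for all $T$ and $\Pi'$,
$$\langle\Pi',YT^\top X^\top\rangle=\langle T,X^\top\Pi'^\top Y\rangle=\langle\Pi',\Pi\rangle\langle T,B\rangle+o\big(n\|B\|_F/\sqrt k\big).$$
The factor $\langle\Pi',\Pi\rangle$ lies in $[0,n_I]$ and attains the value $n_I$. Comparing the LAP values of $\widehat B_I$ and $T^\circ$ gives
$$\langle\widehat B_I,B\rangle\ge(1-o(1))\|B\|_F/\sqrt k. \tag{8}$$

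**Stage III.** The matrix $\widehat B_I$ depends only on $(X_u)_{u\in I\cup\pi(I)}$, on $(W_u)_{u\in I}$ and on auxiliary randomness. It is therefore independent of $(X_{i'},Y_i)$ whenever
$$i,\ \pi(i),\ i',\ \pi^{-1}(i')\notin I. \tag{9}$$
Under (9), condition on $\widehat B_I$. The score $X_{i'}^\top\widehat B_IY_i$ is then a Gaussian quadratic form with mean $\mathbf 1\{i'=\pi(i)\}\langle\widehat B_I,B\rangle$. Its variance is at most $\|\Sigma\|_{\rm op}+\|B\|_{\rm op}^2$.

By Fact 1, a union bound and (7), w.h.p. all these scores deviate from their means by at most
$$O\big(\|B\|_F\log n/\sqrt r\big)=o\big(\|B\|_F/\sqrt k\big).$$

If $i'=\pi(i)$, every $I$ in the minimum defining $M_{ii'}$ satisfies (9). Then (8) gives $M_{ii'}\ge(1-o(1))\|B\|_F/\sqrt k$. If $i'\ne\pi(i)$, some $I$ satisfies (9), because four blocks suffice to cover four indices. Then $M_{ii'}\le o(\|B\|_F/\sqrt k)$. Thus $\Pi$ is the unique solution of the final LAP. □

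### B.3. Supporting Lemmas

**Lemma 2.** *On an enlarged probability space, there is a random tuple $(\ell_b,J_b,v_b,c_b,d_b)_{b\le s}$ that is independent of $(X,W,g)$ and is w.h.p. a good candidate.*

*Proof.* Let $\omega_\ell=\Sigma_{\ell\ell}/\operatorname{tr}\Sigma$. Since $\mathbb E|\hat\Sigma_\ell-\Sigma_{\ell\ell}|\le\Sigma_{\ell\ell}\sqrt{2/|I|}$, the sampling law in Step 1 has expected total variation distance $O(n^{-1/2})$ from $\omega$. Use a maximal coupling conditionally on the data. With probability $1-O(n^{-1/2}\log^2n)$, the pool then equals the beginning of an i.i.d. sequence from $\omega$ that is independent of the data.

Put $\gamma'=(1-\varepsilon/10)\gamma$, and call $\ell$ *strong* if $\|\beta_\ell\|^2>\gamma'\sigma^2$. The other columns have total energy at most $m\gamma'\sigma^2\le(1-\varepsilon/10)\|B\|_F^2$. By (7), the $\omega$-measure of the strong columns is bounded below by a constant. Hence the first $s$ strong draws $\ell_1,\dots,\ell_s$ lie in the pool w.h.p.

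These draws are i.i.d., and each equals $\ell$ with probability $O(\|\beta_\ell\|^2/\|B\|_F^2)$. For $b\neq b'$, the expected squared cosine between $\beta_{\ell_b}$ and $\beta_{\ell_{b'}}$ is therefore
$$O\big(\|B^\top B\|_F^2/\|B\|_F^4\big)=O(1/r).$$
Since $s^2/r\to0$, the Gram matrix of the normalized columns is w.h.p. $\mathrm I+o(1)$ in Frobenius norm. In particular, the indices are distinct.

Choose $J_b$ to contain the support of $\beta_{\ell_b}$. Let $c_b$ be the largest element of $(1+\eta)^{\mathbb Z}$ with $c_b^2\|\beta_{\ell_b}\|^2\le\gamma'$. Then $c_b^2\sigma^2\le1$, and
$$\gamma'(1+\eta)^{-2}\le c_b^2\Sigma_{\ell_b\ell_b}\le1+\gamma'.$$
By Chebyshev's inequality and a union bound, w.h.p. all $c_b$ satisfy the constraint in Step 1. Obtain $v_b$ and $d_b$ by rounding $c_b\beta_{\ell_b}$ and $(1-c_b^2\sigma^2)^{1/2}$ toward zero on their grids. This gives (G3). The singular values of $V$ are $(1+o(1))\sqrt{\gamma'}+O(\eta\sqrt s)$, which gives (G2). □

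**Lemma 3.** *Fix a good candidate. Put $\tau=\langle A,\Pi\rangle$, $\Gamma=\det(\mathrm I+V^\top V)$ and $N=\mathbb E_{P_V}\min(\Lambda_V,n)$. Then*
$$N\ge\tfrac12\min(n,\sqrt\Gamma),\qquad\text{and}\qquad N\ge\tfrac12\Gamma\ \text{ if }\log n\ge3s(1+\gamma). \tag{10}$$
*For either choice of $s$ in Theorem 2, we have $N\gg L$ and $\|A\|_F^2/\tau^2=O_P(1/N)$.*

*Proof.* Let $\lambda_b$ be the eigenvalues of $V^\top V$. In singular coordinates, $\Lambda_V$ is a product of bivariate Gaussian likelihood ratios with correlations $\rho_b=\sqrt{\lambda_b/(1+\lambda_b)}$. Diagonalizing each factor shows that, under $P_V$,
$$\log\Lambda_V=\tfrac12\log\Gamma+\tfrac12\sum_b\rho_b(\xi_b^2-\zeta_b^2),$$
where the $\xi_b,\zeta_b$ are independent standard Gaussians. The sum is symmetric about zero, which proves the first bound.

The same formula gives $\mathbb E_{P_V}\Lambda_V=\Gamma$. Under the tilted law $\Gamma^{-1}\Lambda_V\,dP_V$, the variable $\xi_b$ has variance $(1-\rho_b)^{-1}\le2(1+\gamma)$. Hence the nonnegative upper bound $\frac12\log\Gamma+\frac12\sum_b\xi_b^2$ on $\log\Lambda_V$ has tilted mean at most $\frac32s(1+\gamma)$. If $\log n\ge3s(1+\gamma)$, Markov's inequality gives $\{\Lambda_V\le n\}$ tilted probability at least $\frac12$. This proves the second bound.

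By (G2) and Bernoulli's inequality, $\Gamma\ge(1+\gamma)^{(1-\varepsilon/5)s}$. The first choice of $s$ gives $\sqrt\Gamma\ge L^{1+\varepsilon/5}$, and the second gives $\Gamma\ge L^{1+\varepsilon/5}$. Since $n\gg L$, both give $N\gg L$.

Write $A_{ii'}=K(X_{i'},z_i)$. Clearly $\mathbb E_{P_V}K\ge N$. Since $Q_V$ is invariant under $z\mapsto-z$,
$$\mathbb E_{Q_V}K^2\le2\,\mathbb E_{Q_V}\big[\Lambda_V\min(\Lambda_V,n)\big]=2N.$$

We now pass from $P_V$ to the actual law of a matched pair $(x,z)$. The function $K$ depends only on $(x_J,z)$, which has dimension $O(L)$. By (G1) and (G3), the actual covariance of $(x_J,\,z-V^\top x)$ is $\mathrm I+O(\eta\sqrt s)$ in operator norm. Under $P_V$ it is $\mathrm I$. Since $\eta\sqrt s\,L\to0$, Fact 3 applies to the two joint laws. Its hypothesis passes to diagonal blocks, so it also applies to the products of their marginals. For $i,i'\in I$ we get
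$$\mathbb EA_{ii'}\ge(N-1)/2\ \text{ if }i'=\pi(i),\qquad\mathbb EA_{ii'}^2\le4N+1\ \text{ otherwise}.$$

The variable $\tau$ is a sum of $n_I\ge n/2$ independent terms in $[0,n]$. Thus $\operatorname{Var}\tau\le n\,\mathbb E\tau$, and Chebyshev's inequality gives $\tau\ge nN/5$ w.h.p. Matched pairs contribute at most $n\tau$ to $\|A\|_F^2$, and the other pairs contribute $O_P(n^2N)$. Dividing by $\tau^2$ completes the proof. □

**Lemma 4.** *For a fixed good candidate, w.h.p. $\langle T,B\rangle\ge(1-o(1))\|B\|_F/\sqrt k$.*

*Proof.* Let $Z$ and $B'$ be obtained from $X^\top A^\top Y/\tau$ and $B$ by zeroing the rows in $J$. Put $E=Z-B'$ and $H=A^\top\Pi$. Then $\operatorname{tr}H=\tau$ and $\|H\|_F=\|A\|_F$.

For $j\notin J$, write $y_\ell=B_{j\ell}\Pi x_j+y_\ell^{(j)}$. By (G1), $x_j$ is independent of $(A,y_\ell^{(j)})$. Moreover,
$$\tau E_{j\ell}=B_{j\ell}(x_j^\top Hx_j-\tau)+x_j^\top A^\top y_\ell^{(j)}.$$
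The last term is conditionally Gaussian. W.h.p., for all $j\notin J$ and all $\ell$, its magnitude is at most
$$C\sqrt{\log p}\,\|A^\top y_\ell^{(j)}\|\le C\sqrt{\log p}\,\big(\|A^\top y_\ell\|+|B_{j\ell}|\,\|Hx_j\|\big).$$
Square, maximize over $j$, and sum over $\ell$:
$$\tau^2\|E\|_{\sf th}^2\lesssim\sum_{j\notin J,\ \ell}B_{j\ell}^2\Big[(x_j^\top Hx_j-\tau)^2+\log p\,\|Hx_j\|^2\Big]+\log p\,\|A^\top Y\|_F^2. \tag{11}$$
Given $A$, the sum has mean at most $(2+\log p)\|A\|_F^2\|B\|_F^2$.

For the last term, multiply each triple $(X_{\pi(i)},W_i,g_i)$ by an independent random sign. This preserves the law of the data and multiplies $Y_i$ by the same sign. It leaves $A$ unchanged, because $K$ is even in each argument. The average of $\|A^\top Y\|_F^2$ over the signs is
$$\sum_{i,i'}A_{ii'}^2\|Y_i\|^2\le\|A\|_F^2\max_i\|Y_i\|^2.$$
By Fact 1 and (7), $\max_i\|Y_i\|^2\lesssim\|B\|_F^2$ w.h.p. Markov's inequality over the signs then gives $\|A^\top Y\|_F^2=O_P(\|A\|_F^2\|B\|_F^2)$. By (11) and Lemma 3,
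$$\|E\|_{\sf th}^2=O_P\big(\|B\|_F^2\log p/N\big)=o_P\big(\|B\|_F^2/k\big).$$

The rows of $B$ in $J$ have energy at most $ks\|B\|_{\rm op}^2=o(\|B\|_F^2)$. Since the columns of $B'$ are $k$-sparse, $\|B'\|_{\sf th}\ge(1-o(1))\|B\|_F/\sqrt k$. Finally, $T$ vanishes on the rows in $J$, and $\langle T,Z\rangle=\|Z\|_{\sf th}$. Therefore
$$\langle T,B\rangle=\langle T,Z\rangle-\langle T,E\rangle\ge\|B'\|_{\sf th}-2\|E\|_{\sf th}.\qquad\square$$

**Lemma 5.** *Suppose that $n\gg L$ and $\bar r:=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}\gg k\log^2n$, where $B=0$ is allowed. Fix $I\subset[n]$. Then w.h.p., for all permutation matrices $\Pi'$ of $I$,*
$$\big\|X^\top\Pi'^\top Y-\langle\Pi',\Pi\rangle B\big\|_{\sf th}=o\big(n\sqrt{\operatorname{tr}\Sigma/k}\big).$$

*Proof.* Fix $\Pi'$ and put $q=\lceil n\log n\rceil$. Write $\mathcal G=(X,Y)$ and $F(\mathcal G)=X^\top\Pi'^\top Y$, so that $\mathbb EF=\langle\Pi',\Pi\rangle B$.

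Let $\tilde{\mathcal G}=(\tilde X,\tilde Y)$ be an independent copy. The two arrays $(\mathcal G\pm\tilde{\mathcal G})/\sqrt2$ are again independent copies. Hence $F(\mathcal G)-F(\tilde{\mathcal G})$ has the law of $X^\top\Pi'^\top\tilde Y+\tilde X^\top\Pi'^\top Y$. By Jensen's inequality, the $L^q$ norm of $\|F-\mathbb EF\|_{\sf th}$ is at most twice that of $\|X^\top\Pi'^\top\tilde Y\|_{\sf th}$.

Given $\tilde Y$, the latter variable has mean $O(\sqrt{\log p}\,\|\tilde Y\|_F)$ and is $\|\tilde Y\|_{\rm op}$-Lipschitz in $X$. By Fact 2 and $q/\bar r\le n$, the $L^q$ norm of $\|\tilde Y\|_F$ is $O(\sqrt{n\operatorname{tr}\Sigma})$. That of $\|\tilde Y\|_{\rm op}$ is $O\big(\sqrt{\operatorname{tr}\Sigma}\,(1+\sqrt{q/\bar r})\big)$. Another use of Fact 2 gives
$$\big(\mathbb E\|F-\mathbb EF\|_{\sf th}^q\big)^{1/q}\lesssim\sqrt{\operatorname{tr}\Sigma}\,\Big(\sqrt{n\log p}+\sqrt q+\frac q{\sqrt{\bar r}}\Big)=o\big(n\sqrt{\operatorname{tr}\Sigma/k}\big).$$
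By Markov's inequality, $e^2$ times this norm is exceeded with probability at most $e^{-2q}$. There are at most $n!\le e^q$ choices of $\Pi'$, so a union bound completes the proof. □

### B.4. Proof of Corollary 1

If $m\le(1-\varepsilon)s_*$, then $\phi_\alpha=0$ whenever $\alpha$ involves more than $mk\le w$ columns. By Parseval's identity and Theorem 1(a), $\chi^2(\mathbb P\|\mathbb Q)=\sum_{\alpha\ne0}\|\phi_\alpha\|^2\to0$.

Now let $m\ge(1+\varepsilon)s_*$. Since $s_*\to\infty$, the integer $s=\lceil(1+\varepsilon/2)s_*\rceil$ is eventually less than $m$. For each choice of disjoint $k$-sets $J_1,\dots,J_{s+1}$, build $A$ as in Step 2 with
$$I=[n],\qquad v_b=\sqrt{\gamma/k}\,\mathbf 1_{J_b},\qquad z_{ib}=Y_{ib}/\sigma\qquad(b\le s).$$
Put $u=X\mathbf 1_{J_{s+1}}/\sqrt k$ and $\Theta=y_{s+1}^\top Au/\|Au\|$. Under $\mathbb Q$, each $\Theta$ is standard Gaussian. There are at most $e^{(s+1)L}$ choices, so w.h.p. every $\Theta$ is below $2\sqrt{(s+1)L}$.

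Under $\mathbb P$, condition on $(\Pi,B)$ and take the true supports. Then $u$ is independent of $A$, and $y_{s+1}$ equals $\rho\Pi u$ plus independent noise. Consequently,
$$\Theta=\rho\,\frac{\tau+O_P(\|A\|_F)}{\|Au\|}+O_P(1),\qquad\|Au\|=O_P(\|A\|_F).$$
Lemma 3 applies, since its proof uses only (G1)–(G3) and $n_I\ge n/2$. By (10), $N\ge\frac12L^{1+\varepsilon/2}\gg sL$. Hence $\Theta\gg\sqrt{sL}$ in probability, and the maximum of $\Theta$ distinguishes the two laws. □

## C. Useful Facts

Facts 1 and 2 are standard forms of the Hanson–Wright inequality, Gaussian concentration and Chevet's inequality (Vershynin, 2018).

**Fact 1.** *If $f$ is a quadratic form in a centered Gaussian vector and $u\ge1$, then $|f-\mathbb Ef|\le Cu\sqrt{\operatorname{Var}f}$ with probability at least $1-2e^{-u}$.*

**Fact 2.** *If $f$ is a $\lambda$-Lipschitz function of a standard Gaussian vector and $q\ge1$, then $(\mathbb E|f|^q)^{1/q}\le|\mathbb Ef|+C\lambda\sqrt q$. A matrix with $n$ independent $\mathsf N(0,\Sigma)$ rows has expected operator norm at most $\sqrt{\operatorname{tr}\Sigma}+\sqrt{n\|\Sigma\|_{\rm op}}$.*

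**Fact 3.** *Consider centered Gaussian laws on $\mathbb R^d$ with nonsingular covariances satisfying $(1-\theta)\Omega_0\preceq\Omega_1\preceq(1+\theta)\Omega_0$, where $\theta(d+\log n)\to0$. Eventually, every $f$ with $0\le f\le n^2$ satisfies $\mathbb E_1f\le2\mathbb E_0f+1$ and $\mathbb E_0f\le2\mathbb E_1f+1$.*

*Proof.* We may assume $\Omega_0=\mathrm I$. The logarithm of the density ratio is $O(\theta(d+\|x\|^2))$. It is therefore $o(1)$ on the ball $\|x\|^2\le C(d+\log n)$. For large $C$, the complement of this ball has probability at most $n^{-2}$ under both laws. □

**Fact 4** (Bodlaender, 1998)**.** *A graph of treewidth at most $w-1$ has a supergraph on the same vertices, and a vertex ordering, such that the later neighbors of each vertex form a clique of size at most $w-1$.*
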